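# From Output Consistency to Targeted Transfer Without Density Estimation, for Smooth, Nearly Strongly Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A targeted transfer attack must work on a classifier that the attacker never sees. We ask for one attack under which every classifier outputs the target label about as often as it does on a chosen population of clean "easy" samples. Suppose that the input log-density has bounded Hessian and lies within a bounded distance of a strongly concave function. Suppose also that the density ratio of the easy samples has bounded variation and bounded second moment. For fixed regularity, accuracy $\varepsilon$ and $\ell_2$ budget, we train an attack using samples and time polynomial in the dimension $d$. With $\varepsilon$ extra budget, its worst-case shortfall over all victims is within $\varepsilon$ of that of an attacker who knows both distributions and the victim. Yet no polynomial number of samples suffices to estimate these densities in total variation. The exponent must grow: at budget $r\ge1$ and small $\varepsilon$, the task needs $d^{\tilde\Omega(r^2/\varepsilon^2)}$ samples as $d\to\infty$.

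## 1 Introduction

Adversarial examples often transfer between models, but they rarely carry a prescribed label with them [2]. Gao et al. [1] proposed an explanation and a remedy. Different models agree best on certain samples of the target class, so an attack should move inputs towards those samples. They associate this agreement with high sample density. Because density estimation is impractical in high dimension, they select easy samples by a surrogate's loss and gradient norm, and train a generator to match the surrogate's outputs on them.

One step of this argument has no proof. Agreement is measured on clean samples, while perturbed inputs may land where models disagree. This raises a basic question: can an attacker turn clean agreement into targeted transfer without learning the density?

**Findings and arguments.** Under the regularity assumptions of Section 2, the answer is yes, and nothing is assumed about the victim. A guarantee for every victim requires the perturbed inputs to resemble easy samples in total variation. We achieve this although the input distribution cannot be learned in that distance.

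The reason is that a short flow moves the distribution correctly as soon as it satisfies one scalar continuity equation. We enforce that equation on noisy samples, against polynomial critics only, and then smooth the learned vector field. A dimension-free commutator estimate shows that the smoothed field satisfies the equation on clean data against every bounded test function.

**Related works.** Generative targeted attacks [1, 3] are supported mainly by experiments. Transfer bounds such as [4] assume smooth models with aligned gradients, and [5] studies a game against a fixed hypothesis class. Transferable perturbations exist under a Gaussian latent model [6]. Optimal transport describes the best classifier-independent attack when the distributions are known [7, 8]. Efficient concentration-based attacks require structured access to the distribution, as for product measures [9]. Minimax rates for estimating general smooth transport maps deteriorate with the dimension [10]. We know of no earlier attack that is learned in polynomial time on a comparable nonparametric family and is nearly optimal against all victims.

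Our construction adapts dynamic transport [11, 12], gradient-constrained critics [13] and commutator estimates [14, 15]. It uses polynomial approximation under strongly log-concave measures. That subject was developed in [16], and the Gaussian rate was proved in [17]. Lemma 2 is a form of that result, which we derive from [18] for completeness. Our lower bound uses the planting technique of [19]. Log-concave laws invisible to low-degree statistics also appear in the lower bounds of [20].

Our contributions are the following.

- For smooth, nearly strongly log-concave inputs and a regular target, we learn a nearly optimal victim-independent $\ell_2$ attack. Training takes polynomial time when the budget, regularity and accuracy are fixed (Theorem 1).
- For such inputs, any Lipschitz surrogate and most screening thresholds, we turn clean consistency into targeted transfer at a dimension-free budget (Corollary 1).
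- We prove that the exponent must grow polynomially with the budget and the inverse accuracy (Theorem 2).

## 2 Main conclusions

Let $p$ be the density of the inputs under attack, and let $q$ be the density of the easy samples for a target class $j$. A *victim* is any measurable classifier $f$ on $\mathbb R^d$. An *attack with budget $R$* is a randomized map $T$ with $|T(x)-x|\le R$ always.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathcal P_k$ for the polynomials of degree at most $k$. The density of $N(0,tI)$ is $\gamma_t$, and $P_tg=g*\gamma_t$. The letters $c,C$ denote positive universal constants.

**Definition 1 (Transfer gap).** The transfer gap of an attack is
$$\operatorname{Gap}(T)=\sup_f\Big[\Pr_{X\sim q}\big(f(X)=j\big)-\Pr_{X\sim p}\big(f(T(X))=j\big)\Big].$$
Let $\operatorname{OPT}(R)$ be its infimum over attacks with budget $R$.

The first probability is the victim's *output consistency* on easy samples. The second is the targeted success rate. Thus $\operatorname{Gap}(T)$ is the total variation distance between $q$ and the law of $T(X)$.

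It follows that $\operatorname{OPT}(R)$ is the least value of $\Pr(|X-X'|>R)$ over couplings of $p$ and $q$. By Strassen's theorem [21],
$$\operatorname{OPT}(R)=\sup_{A\text{ closed}}\big[q(A)-p(A^R)\big],\tag{1}$$
where $A^R$ is the closed $R$-neighborhood of $A$. Here $p(A^R)$ is the best white-box success rate against a victim with target region $A$. So even knowledge of the victim cannot give a worst-case gap below $\operatorname{OPT}(R)$.

### 2.1 Output Consistency Becomes Targeted Transfer

**Assumption 1 (Inputs).** We have $p=e^{-V}$ with $V$ smooth. For some $\kappa\ge1$ and some probability density $p_0=e^{-V_0}$ with $\nabla^2V_0\succeq I$,
$$\|\nabla^2V\|_{\rm op}\le\kappa,\qquad |V-V_0|\le\kappa .$$

**Assumption 2 (Easy samples).** We have $q=\rho p$, where for some $S\ge1$,
$$\mathbb E_p|\nabla\rho|\le S,\qquad \mathbb E_p\rho^2\le e^{S^2}.$$
For the first bound, it suffices that $\rho$ is an $L^1(p)$ limit of locally Lipschitz functions satisfying it.

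Assumption 1 permits multimodal densities. Assumption 2 permits hard screening rules. The learner knows $\kappa$ and $S$, but it does not know $V$, $V_0$ or $\rho$.

**Theorem 1 (Nearly optimal transfer from samples).** *Let Assumptions 1 and 2 hold, with $R\ge1$ and $\varepsilon,\delta\in(0,1/2)$. There is $k\le(\kappa RS/\varepsilon)^C$ with the following property. Given $n=\lceil(2d)^{Ck}/\delta^2\rceil$ independent samples from each of $p$ and $q$, Algorithm 1 returns an attack $T$ with budget $R+\varepsilon$. With probability at least $1-\delta$, training takes $n^{O(1)}$ arithmetic operations and*
$$\operatorname{Gap}(T)\le\operatorname{OPT}(R)+\varepsilon .$$

**Remark.** The guarantee holds for all victims simultaneously, whatever their architecture, training data or defenses. The attack follows polynomial differential equations. We treat their solutions as exact and do not analyze numerical integration.

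The next statement covers screening by a surrogate's loss, as in [1].

**Corollary 1 (Perturbation towards easy samples).** *Let $p$ satisfy Assumption 1, and let $\varepsilon,\eta\in(0,1/2)$. Let $\ell$ be an $L$-Lipschitz surrogate loss for class $j$, with $\Pr_p(\ell\le z_0)\ge\eta$. The following holds for every threshold $z\in[z_0,z_0+1]$ outside a set of length at most $1/10$.*

*Using $(2d)^{\operatorname{poly}(\kappa,L,\log(1/\eta),1/\varepsilon)}$ clean samples, evaluations of $\ell$ and arithmetic operations, one can train an attack with budget*
$$C\sqrt{\kappa+\log\tfrac1{\eta\varepsilon}}$$
*such that, with probability at least $0.9$, every victim satisfies*
$$\Pr_p\big(f(T(X))=j\big)\ \ge\ \Pr_p\big(f(X)=j\mid\ell(X)\le z\big)-\varepsilon .$$

**Remark.** The budget does not depend on $d$. In contrast, the Cramér–Rao inequality shows that two clean inputs are at root mean square distance at least $\sqrt{2d/\kappa}$.

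These perturbations need not change the true label. Let $p$ be a single source class, so that $\{\ell\le z\}$ consists of confident mistakes of the surrogate. A reference classifier with clean error $\alpha$ errs on the perturbed inputs with probability at most $\alpha/\eta+\varepsilon$. The same bound holds for the alarm rate of a detector with false alarm rate $\alpha$.

### 2.2 How Much Data the Attacker Needs

Let $\mathcal W_d$ be the set of smooth densities $e^{-V}$ with $I\preceq\nabla^2V\preceq3I$. For $p\in\mathcal W_d$ and $r\ge1$, consider the target $q\propto e^{rx_1}p$, which is selected by a linear surrogate.

**Theorem 2 (Lower bounds).** *These pairs satisfy Assumptions 1 and 2 with $\kappa=3$ and $S=2r$, and they have $\operatorname{OPT}(r)=0$. Consider any learner that knows $r$, receives $n$ samples from each of $p$ and $q$, and returns an attack with budget $d^{1/4}$. For fixed $r,\varepsilon$ and all sufficiently large $d$:*

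1. *If $0<\varepsilon\le c$ and $n\le d^{\,cr^2/(\varepsilon^2\log(r/\varepsilon))}$, then $\mathbb E\operatorname{Gap}(T)\ge\varepsilon$ for some $p\in\mathcal W_d$.*
2. *If $r\ge C$ and $n\le d^{\,cr^2/\log r}$, then $\mathbb E\operatorname{Gap}(T)\ge0.99$ for some $p\in\mathcal W_d$.*

*Moreover, for every fixed $m$, any estimator of $p$ from at most $d^m$ samples has worst-case expected total variation error over $\mathcal W_d$ tending to $1$.*

**Remark.** For fixed parameters, transfer is therefore strictly easier than density estimation. The advantage shrinks as the perturbation gets longer. The exponents in Theorems 1 and 2 are both powers of $r/\varepsilon$, up to a logarithm, but the power in Theorem 1 is much larger.

## 3 Training Strategy of the Easy Sample Flow

Fix small universal constants $c_0,c_1$ and a large one $C_1$. Put
$$\theta=\frac{c_0\varepsilon}{R},\quad N=\Big\lceil\frac{2R}{\theta^3}\Big\rceil,\quad a=\frac{(1+\theta)R}{N},\quad \xi=\frac{\theta^3}{N},\quad t=\Big(\frac{\xi}{\kappa S}\Big)^2,$$
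$$\tau=\frac2{\sqrt t},\quad H=4e^{R^2/t},\quad\lambda=\frac\xi H,\quad s=\frac{c_1\xi^2t^3}{R^2},\quad k=\Big\lceil\frac{C_1R^2}{ts}\Big\rceil .$$
The attack has $N$ stages, each with a length allowance of about $a$.

Add independent $N(0,tI)$ noise to every sample. This gives samples from $\mu=p*\gamma_t$ and $\nu=q*\gamma_t$. We denote their empirical averages by $\hat{\mathbb E}_\mu$ and $\hat{\mathbb E}_\nu$.

**Generators and critics.** A *generator* $G$ consists of pairs $G_i=(u_i,h_i)\in\mathcal P_k\times\mathcal P_k^d$, for $1\le i\le N$, with
$$\hat{\mathbb E}_\mu|G_i|\le3,\qquad\hat{\mathbb E}_\mu|G_i|^2\le H^2 .$$
Set $u_0=1$. The function $u_i$ represents the density ratio after stage $i$, and $h_i$ represents the flux during that stage.

A *critic* is a polynomial $\Pi\in\mathcal P_k$ with
$$\hat{\mathbb E}_\mu\operatorname{dist}\big((\Pi,\nabla\Pi),\mathcal D\big)^2\le\lambda^2,\qquad\mathcal D=[0,1]\times\{v:|v|\le\tau\}.$$

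**Flow matching loss.** With suprema taken over critics, define
$$\mathcal L(G)=\underbrace{\sup_\Pi\big(\hat{\mathbb E}_\nu\Pi-\hat{\mathbb E}_\mu u_N\Pi\big)}_{\mathcal L_0}+\sum_{i=1}^N\underbrace{\sup_\Pi\hat{\mathbb E}_\mu\big[(u_i-u_{i-1})\Pi-h_i\cdot\nabla\Pi\big]}_{\mathcal L_i}+\frac1{\theta^2}\sum_{i=1}^N\hat{\mathbb E}_\mu\operatorname{pen}(G_i),$$
where $\operatorname{pen}(u,h)=(|h|-au)_++u_-$. The three parts enforce arrival at the easy samples, conservation of mass and the budget. The loss is convex in $G$.

**Algorithm 1 (Easy Sample Flow).**

*Training.*

1. Minimize $\mathcal L$ over generators to within $\varepsilon/3$.
2. Compute the polynomials $w_i=P_tu_i$ and $v_i=P_th_i$.

*Attack on an input $x$.*

1. For $i=1,\dots,N$, draw an independent $E_i\sim\operatorname{Exp}(1)$. From the current point, follow $\dot x=v_i(x)$ until the time integral of $(w_i)_+$ along this stage reaches $E_i$.
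2. Return the final point if every stage stops and the total displacement is at most $R+\varepsilon$. Otherwise return the original input.

The proof also shows that the loss is a certificate. With probability at least $1-\delta$, every generator yields an attack with $\operatorname{Gap}(T)\le\mathcal L(G)+\varepsilon/3$.

## 4 Conclusion

For smooth, nearly strongly log-concave inputs and regular targets, clean consistency can be turned into targeted transfer without estimating a density. The learned attack nearly matches the worst-case performance of a white-box attacker, and its sample cost must rise with the length of the perturbation.

The result takes the victim's clean consistency as given, and it concerns $\ell_2$ budgets only. Its exponent is too large for practical use. The sharp exponent and an $\ell_\infty$ version remain open.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

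We prove six lemmas and then the theorem.

Given a density $\pi$ and $r>0$, let $X\sim\pi$ and $Y=X+\sqrt rZ$, with $Z$ an independent standard Gaussian. Define
$$Qf(y)=\mathbb E[f(X)\mid Y=y],\qquad K=P_rQ .$$
The operator $Q$ is adjoint to $P_r$, and $K$ is a symmetric Markov operator on $L^2(\pi)$. Both act entrywise on vectors. A subscript $y$ denotes conditioning on $Y=y$, and $\bar X=X-\mathbb E[X\mid Y]$.

**Lemma 1 (Gaussian smoothing).** *Let $\pi=e^{-U}$ with $\|\nabla^2U\|_{\rm op}\le\beta$, and let $r\le1/(2\beta)$.*

*(a) Each conditional law of $X$ has Poincaré constant at most $2r$. Under it, a $1$-Lipschitz function exceeds its mean by $z$ with probability at most $e^{-z^2/4r}$.*

*(b) The Hessian of $\log(\pi*\gamma_r)$ has operator norm at most $2\beta$.*

*(c) For integrable, locally Lipschitz, vector-valued $f$, we have $\mathbb E_\pi|f-Kf|\le C\sqrt r\,\mathbb E_\pi|\nabla f|$.*

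*(d) If $0\le f\le1$, then $|\nabla Qf|\le r^{-1/2}$ and $|\nabla^2Qf|\le2/r$. If $f$ is also smooth with bounded gradient, then*
$$|\nabla Qf-Q\nabla f|\le\beta\sqrt r.\tag{2}$$

*Proof.* The conditional potential $U(x)+|x-y|^2/2r$ has Hessian at least $I/2r$. By Caffarelli's theorem [22], the conditional law is a $\sqrt{2r}$-Lipschitz image of a standard Gaussian. This gives (a).

Pisier's Gaussian inequality $\mathbb E|g-\mathbb Eg|\le\frac\pi2\mathbb E|\nabla g|$ for vector-valued $g$ [23] transfers through the same map. Since $f(X)-Kf(X)=\mathbb E[f(X)-Qf(Y)\mid X]$, this gives (c).

Differentiation and integration by parts give
$$\nabla Qf=\frac{\operatorname{Cov}_y(f,X)}r=Q\nabla f-\operatorname{Cov}_y(f,\nabla U),\qquad\nabla^2Qf=\frac{\operatorname{Cov}_y(f,\bar X\otimes\bar X)}{r^2}.$$
For a unit vector $e$ and a matrix with $|M|=1$, part (a) gives
$$\operatorname{Var}_y(e\cdot X)\le2r,\qquad\operatorname{Var}_y(e\cdot\nabla U)\le2r\beta^2,\qquad\operatorname{Var}_y(\bar X\cdot M\bar X)\le16r^2 .$$
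Part (d) follows from Cauchy–Schwarz and $\operatorname{Var}_yf\le1/4$.

Finally, $-\nabla\log(\pi*\gamma_r)=Q\nabla U$. Its derivative is $\operatorname{Cov}_y(\nabla U,X)/r$, which gives (b). ∎

Unmarked norms $\|\cdot\|_1$ and $\|\cdot\|_2$ will refer to $\mu$.

**Lemma 2 (Polynomial approximation).** *For every $h\in L^2(\mu*\gamma_s)$ there is $\Pi\in\mathcal P_k$ with*
$$\|P_sh-\Pi\|_2+\|\nabla(P_sh-\Pi)\|_2\le(\lambda/\tau)\,\|h\|_{L^2(\mu*\gamma_s)} .$$

*Proof.* We first show that, for an $\alpha$-strongly log-concave density $\pi$,
$$\operatorname{dist}_{L^2(\pi)}(P_rh,\mathcal P_k)\le(1+\alpha r)^{-(k+1)/2}\|h\|_{L^2(\pi*\gamma_r)}.\tag{3}$$
Take a nonzero $g\in C_c^\infty$ orthogonal to $\mathcal P_k$. Such functions are dense in $\mathcal P_k^\perp$. Let $g_r=Qg$ at noise level $r$. With expectations under $\pi*\gamma_r$, put
$$A(r)=\mathbb Eg_r^2,\qquad B(r)=\mathbb E|\nabla g_r|^2/A(r).$$
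By [18, Proposition 2.3 and the proof of Theorem 2.4],
$$A'=-AB,\qquad B'\le A^{-1}\,\mathbb E\big\langle\nabla^2\log(\pi*\gamma_r)\,\nabla g_r,\nabla g_r\big\rangle .$$
The density $\pi*\gamma_r$ is $(r+1/\alpha)^{-1}$-strongly log-concave. Hence $(r+1/\alpha)B(r)$ is nonincreasing.

Bessel's inequality for Hermite polynomials gives
$$|\nabla^mP_rh|^2\le m!\,r^{-m}P_r(h^2).\tag{4}$$
Subtract from $P_rh$ the polynomial with the same mean derivatives up to order $k$, and apply the Poincaré inequality $k+1$ times. By (4),
$$\operatorname{dist}(P_rh,\mathcal P_k)^2\le(k+1)!\,(\alpha r)^{-k-1}\|h\|^2 .$$
Since $A(r)=\langle g,P_rg_r\rangle$, it follows that $A(r)=O(r^{-k-1})$ as $r\to\infty$.

If $(r+1/\alpha)B(r)$ were ever below $k+1$, monotonicity would force slower decay than this. So $B(r)\ge(k+1)/(r+1/\alpha)$ for all $r>0$. Integration gives $A(r)\le(1+\alpha r)^{-k-1}\|g\|^2$, and duality gives (3).

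Now apply (3) to $\pi=p_0*\gamma_{t+s/2}$, with $\alpha=1/3$ and $r=s/2$. Apply $P_{s/2}$ to the resulting approximation, and use (4) with $m=1$. Passing between $p_0$ and $p$ costs a factor $e^\kappa$ in total. The relative error is thus at most $Ce^\kappa s^{-1/2}e^{-ks/14}$.

We have $ks\ge C_1R^2/t$, while $\log(e^\kappa s^{-1/2}\tau/\lambda)=O(R^2/t)$. A large $C_1$ therefore proves the lemma. ∎

From now on, $Q,K$ refer to $(\pi,r)=(p,t)$, and $Q',K'$ refer to $(\mu,s)$. By part (b), Lemma 1 applies to the second pair with $\beta=2\kappa$.

**Lemma 3 (Critics represent all victims).** *Let $f:\mathbb R^d\to[0,1]$ be measurable, and let $F=Qf$. There is $\Pi\in\mathcal P_k$ with*
$$\big\|\operatorname{dist}((\Pi,\nabla\Pi),\mathcal D)\big\|_2\le\lambda/2,\qquad\big\|\big(|(\Pi,\nabla\Pi)-(F,\nabla F)|-2\xi\big)_+\big\|_2\le\lambda .$$

*Proof.* Put $J=(F,\nabla F)$. By Lemma 1(d), $|\nabla J|\le3/t$.

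Let $Y\sim\mu$ and $Y'=Y+\sqrt sZ$. Given $Y'$, the variable $|J(Y)-Q'J(Y')|$ has mean at most $3\sqrt{2s}/t$, and it is $3/t$-Lipschitz in $Y$. For small $c_1$, Lemma 1(a) and Jensen's inequality give
$$\big\|(|J-K'J|-\xi)_+\big\|_2\le e^{-c\xi^2t^2/s}=e^{-cR^2/(c_1t)}\le\lambda/2 .$$

By (2), $|\nabla K'F-K'\nabla F|\le2\kappa\sqrt s\le\xi$. In particular, $(K'F,\nabla K'F)$ takes values in $\mathcal D$. It remains to approximate $K'F=P_s(Q'F)$ by Lemma 2. ∎

**Lemma 4 (Generators represent all short perturbations).** *Let $X\sim p$, $X^*$ and a vector $\omega$ be jointly distributed, with $|X^*-X|\le R$ and $|\omega|\le2$. Define*
$$G^*(y)=\frac{\mathbb E[\omega\,\gamma_t(y-X^*)]}{\mu(y)} .$$
*Then $\|G^*\|_1\le2$ and $\|G^*\|_2\le H/2$. Moreover, some vector $G$ of polynomials in $\mathcal P_k$ satisfies*
$$\|G-G^*\|_1\le\xi/\tau,\qquad\|G\|_2\le0.6H .$$

*Proof.* Define $G^0$ in the same way at noise level $t/2$, relative to $\pi=p*\gamma_{t/2}$. Clearly $\mathbb E_\pi|G^0|\le2$. By Cauchy–Schwarz,
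$$\mathbb E_\pi|G^0|^2\le4\,\mathbb E\int\frac{\gamma_{t/2}(y-X^*)^2}{\gamma_{t/2}(y-X)}\,dy\le4e^{2R^2/t}=(H/2)^2 .$$
Let $W\sim\pi$ and $Y=W+\sqrt{t/2}\,Z$. Then $G^*(Y)=\mathbb E[G^0(W)\mid Y]$, which proves the first two bounds.

We also have $\nabla G^*=(2/t)\operatorname{Cov}_y(G^0,W)$. So for some matrix field with $|M|\le1$,
$$\|\nabla G^*\|_1=\frac2t\,\mathbb E\big[G^0(W)\cdot M(Y)\bar W\big].$$
Given $Y$, the variable $|M\bar W|$ is $1$-Lipschitz in $W$ and has mean at most $\sqrt t$. By Lemma 1(a), $(|M\bar W|-4R)_+$ has $L^2$ norm at most $1/H$. Splitting at $4R$ gives
$$\|\nabla G^*\|_1\le(2/t)(8R+1).$$

Lemma 1(c) now yields $\|G^*-K'G^*\|_1\le C\sqrt sR/t\le\xi/2\tau$ for small $c_1$. Lemma 2, applied entrywise, approximates $K'G^*$ in $L^2$ to within $\lambda H/2\tau=\xi/2\tau$. ∎

**Lemma 5 (Sampling).** *With probability at least $1-\delta$, all of the following hold.*

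- *Every generator has $\|G_i\|_1\le4$ and $\|G_i\|_2\le2H$. Polynomial pairs with $\|G_i\|_1\le2.5$ and $\|G_i\|_2\le0.6H$ form a generator.*
- *Every critic has $\|\operatorname{dist}((\Pi,\nabla\Pi),\mathcal D)\|_2\le2\lambda$. Every $\Pi\in\mathcal P_k$ for which this norm is at most $\lambda/2$ is a critic.*
- *For all generators and critics, each empirical average in $\mathcal L$ is within $\lambda^2$ of its expectation.*

*Proof.* Let $b(y)$ list an $L^2(\mu)$-orthonormal basis of $\mathcal P_k$. It has at most $(d+1)^k$ entries.

Under a log-concave law, polynomials of degree $k$ satisfy $\|\Pi\|_{L^4}\le C^k\|\Pi\|_{L^2}$ [16, Proposition 2.3]. Comparing $\mu$ with $p_0*\gamma_t$ gives $\mathbb E_\mu|b|^4\le(2d)^{Ck}$. Also,
$$\|d\nu/d\mu\|_2=\|Q\rho\|_2\le e^{S^2/2}\le H,\tag{5}$$
and $H,1/\lambda\le e^k$. Hence $\mathbb E_\nu|b|^2\le(2d)^{Ck}$.

Each $\mu$-integrand in the constraints or the loss has the form $\phi(\Theta b(y))$. Here $\Theta$ is a coefficient matrix with $O(d)$ rows, and $\phi$ belongs to a fixed finite list of functions with
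$$\phi(0)=0,\qquad|\phi(z)-\phi(z')|\le C(1+|z|+|z'|)\,|z-z'| .$$
On $|\Theta|\le10H$, these integrands are Lipschitz in $\Theta$ with constant $CH(1+|b|)^2$.

For a class Lipschitz in a $D$-dimensional parameter and containing zero, the expected uniform deviation is at most $C\sqrt{D/n}$ times the parameter radius times the $L^2$ norm of the Lipschitz constant [24, Example 19.7 and Corollary 19.35]. Here this is at most $(2d)^{Ck}/\sqrt n$. The linear $\nu$-averages obey the same bound.

By Markov's inequality, all deviations are at most $\lambda^2/2$ with probability at least $1-\delta$. By homogeneity, the empirical and true $L^2$ norms of all polynomials in $\mathcal P_k$ then agree within a factor $2$. So all generators and critics lie in the range $|\Theta|\le10H$, and the three claims follow. ∎

**Lemma 6 (Stopped flows).** *Let $v$ be a polynomial vector field, and let $\sigma,w,b\ge0$ be continuous and $p$-integrable. Put*
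$$e=\frac{\operatorname{div}(pv)}p+w-\sigma .$$
*Follow $\dot x=v(x)$ until the time $\zeta$ at which $\int w$ reaches an independent $\operatorname{Exp}(1)$ variable. Define*
$$\mathcal Tf(x)=\mathbb E_x\big[f(x_\zeta)\,e^{-\int_0^\zeta b};\ \text{the path stops}\big].$$
*Then every measurable $f$ with values in $[0,1]$ satisfies*
$$\mathbb E_p[\sigma\,\mathcal Tf]\ \ge\ \mathbb E_p[wf]-\mathbb E_pe_+-\mathbb E_pb .$$

*Proof.* The claim compares two finite measures, so it suffices to treat continuous $f$. Put $F=\mathcal Tf\in[0,1]$. For small $h$, locally uniformly in $x$, the flow exists up to time $h$ and
$$F(x)=\int_0^h(wf)(x_r)\,e^{-\int_0^r(w+b)}\,dr+e^{-\int_0^h(w+b)}F(x_h).$$
Thus $(F(x_h)-F(x))/h\to(w+b)F-wf$ locally uniformly.

Take $\chi\in C_c^\infty$. In $\int F(x_h)\chi(x)p(x)\,dx$, change variables to $x_h$ and differentiate at $h=0$. This gives
$$\int\big((w+b)F-wf\big)\chi p=-\int F\operatorname{div}(\chi pv).$$
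Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. All terms converge, because $p$ has Gaussian tails and $\nabla V$ grows at most linearly. We obtain
$$\mathbb E_p[wf]=\mathbb E_p[F(\sigma+e+b)],$$
which proves the claim. ∎

*Proof of Theorem 1.* We work on the event of Lemma 5. The implicit constants below do not depend on $c_0$.

**Step 1: some generator has loss at most $\operatorname{OPT}(R)+O(\theta)$.**

Choose an attack $T^*$ with budget $R$ and gap at most $\operatorname{OPT}(R)+\theta$. Let $X\sim p$ and $\Delta=T^*(X)-X$. Let $\Gamma_i$ be the partial sums of independent $\operatorname{Exp}(1)$ variables, independent of $(X,\Delta)$. Put
$$X_i^*=X+\min\{1,a\Gamma_i/R\}\,\Delta,\qquad\omega_i=\Big(1,\ \frac aR\,\Delta\,\mathbf 1_{\{a\Gamma_i<R\}}\Big).$$
Lemma 4 gives functions $G_i^*=(u_i^*,h_i^*)$ and polynomial approximations $G_i$. By Lemma 5, the $G_i$ form a generator. Also $u_0^*=1$ and $\operatorname{pen}(G_i^*)=0$.

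For a bounded Lipschitz function $\phi$ and $E\sim\operatorname{Exp}(1)$, we have $\mathbb E\phi(z+E)-\phi(z)=\mathbb E\phi'(z+E)$. Apply this conditionally to
$$\phi(z)=P_t\Pi\big(X+\min\{1,az/R\}\Delta\big)$$
at $z=\Gamma_{i-1}$. For every polynomial $\Pi$, we get
$$\mathbb E_\mu\big[(u_i^*-u_{i-1}^*)\Pi-h_i^*\cdot\nabla\Pi\big]=0 .$$
By Chebyshev's inequality, $\Pr(a\Gamma_N<R)\le2\theta$. Therefore
$$\operatorname{TV}(u_N^*\mu,\nu)\le\operatorname{OPT}(R)+3\theta .$$

For any critic, $(\Pi,\nabla\Pi)$ is the sum of a $\mathcal D$-valued function and a function of $L^2$ norm at most $2\lambda$. Replacing $G_i^*$ by $G_i$ therefore changes each pairing by $O(\tau\cdot\xi/\tau+\lambda H)=O(\xi)$. The same decomposition and (5) control the terminal term. Hence
$$\mathcal L_0\le\operatorname{OPT}(R)+O(\theta),\qquad\mathcal L_i=O(\xi),\qquad\hat{\mathbb E}_\mu\operatorname{pen}(G_i)=O(\xi).$$
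Since $N\xi/\theta^2=\theta$, Step 1 follows.

**Step 2: every generator has gap at most $\mathcal L(G)+O(\theta)$.**

Let $0\le f\le1$ and $F=Qf$. The polynomial of Lemma 3 is a critic. Replacing it by $F$ changes each pairing by $O(\xi+\lambda H)=O(\xi)$. Therefore
$$\mathbb E_\mu\big[(u_i-u_{i-1})F-h_i\cdot\nabla F\big]\le\mathcal L_i+O(\xi),\tag{6}$$
$$\mathbb E_\nu F-\mathbb E_\mu u_NF\le\mathcal L_0+O(\xi).\tag{7}$$

Take $f\in C_c^\infty$ in (6). By (2), replacing $\nabla Qf$ by $Q\nabla f$ costs at most $\kappa\sqrt t\,\|h_i\|_1\le4\xi$. Since $Q$ is adjoint to $P_t$,
$$\mathbb E_p\big[(w_i-w_{i-1})f-v_i\cdot\nabla f\big]\le\mathcal L_i+O(\xi),$$
where $w_0=1$. Integrate by parts and take the supremum over $f$. This gives the continuity equation on clean data, up to a controlled error:
$$\mathbb E_p\Big(\frac{\operatorname{div}(pv_i)}p+w_i-w_{i-1}\Big)_+\le\mathcal L_i+O(\xi).\tag{8}$$

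In (7), we have $\mathbb E_\nu F=\mathbb E_p[fK\rho]$. Lemma 1(c) and Assumption 2 give $\mathbb E_p|\rho-K\rho|\le C\sqrt tS=O(\xi)$. This bound passes to $L^1$ limits because $K$ is a contraction. Thus, for every measurable $0\le f\le1$,
$$\mathbb E_p[(w_N)_+f]\ge\mathbb E_qf-\mathcal L_0-O(\xi).\tag{9}$$

Let $m_i=(|v_i|-a(w_i)_+)_+$ be the excess speed in stage $i$. Apply Lemma 6 with
$$v=v_i,\qquad\sigma=(w_{i-1})_+,\qquad w=(w_i)_+,\qquad b=m_i/\theta^2 .$$
By (8), $\mathbb E_pe_+\le\mathcal L_i+\mathbb E_p(w_i)_-+O(\xi)$. By Jensen's inequality,
$$\mathbb E_p\big[(w_i)_-+b\big]\le\theta^{-2}\,\mathbb E_p\operatorname{pen}(w_i,v_i)\le\theta^{-2}\,\mathbb E_\mu\operatorname{pen}(G_i).$$

Start the attack from $X\sim p$. Let $X_N$ be its final point, and let $D$ be the sum of the integrals of $m_i$ along the stages. Iterating Lemma 6 and using (9) gives
$$\mathbb E\big[f(X_N)\,e^{-D/\theta^2};\ \text{all stages stop}\big]\ge\mathbb E_qf-\mathcal L(G)-O(\theta).$$
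The event $D>\theta$ contributes at most $e^{-1/\theta}\le\theta$ to the left side. By Chebyshev's inequality, the event $\sum_iE_i>(1+\theta)N$ has probability at most $\theta$. Outside these two events, the total path length is at most
$$a\sum_iE_i+D\le(1+\theta)^2R+\theta\le R+\varepsilon ,$$
so the attack returns $X_N$. Taking $f$ to be the indicator of a victim's target region proves Step 2.

**Step 3: conclusion.**

Choose $c_0$ so that both $O(\theta)$ terms are at most $\varepsilon/3$. An $\varepsilon/3$-approximate minimizer then has gap at most $\operatorname{OPT}(R)+\varepsilon$. The parameter choices give $k\le(\kappa RS/\varepsilon)^C$.

In empirically orthonormal coordinates, the generators and the critics form explicit convex bodies of dimension $(2d)^{O(k)}$. Each contains a centered ball of radius $e^{-O(k)}$ and lies in one of radius $e^{O(k)}$. The ellipsoid method therefore evaluates the suprema and minimizes $\mathcal L$ to the required accuracy in $n^{O(1)}$ operations. ∎

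### A.2 Proof of Corollary 1

Put $M(z)=\Pr_p(\ell\le z)$ and $\rho=\mathbf 1_{\{\ell\le z\}}/M(z)$. Then $\mathbb E_p\rho^2\le1/\eta$.

Since $M$ is nondecreasing, $\int_{z_0}^{z_0+1}M'/M\le\log(1/\eta)$. So outside a set of length at most $1/10$, the derivative exists and $M'/M\le10\log(1/\eta)$.

At such a threshold, replace the indicator by a ramp falling from $1$ to $0$ as $\ell$ goes from $z$ to $z+h$. The resulting functions $\rho_h$ converge to $\rho$ in $L^1(p)$, and
$$\mathbb E_p|\nabla\rho_h|\le L\,\frac{M(z+h)-M(z)}{hM(z)} .$$
Thus Assumption 2 holds with $S=1+10(L+1)\log(1/\eta)$.

Next we bound $\operatorname{OPT}$. If $q(A)>\varepsilon/2$, then $p_0(A)\ge e^{-\kappa}\eta\varepsilon/2$. Take $R=C\sqrt{\kappa+\log(1/\eta\varepsilon)}$. Gaussian concentration for $p_0$ gives $1-p_0(A^R)\le e^{-\kappa}\varepsilon/2$, so $p(A^R)\ge1-\varepsilon/2$. By (1), $\operatorname{OPT}(R)\le\varepsilon/2$.

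Apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=1/20$. Screening $O(n/\eta)$ clean samples supplies the $n$ samples from $q$ with probability at least $19/20$. ∎

### A.3 Proof of Theorem 2

The parameters of Section 3 are not used in this section.

**The assumptions.** Take $V_0=V$. We have $\mathbb E_p|\nabla\rho|=r$, and Gaussian concentration gives $\mathbb E_p\rho^2\le e^{2r^2}$.

Run Langevin diffusions for $p$ and $q$ from the same point with the same noise. By strong convexity, their distance $D$ satisfies $D'\le-D+r$, so it stays at most $r$. A limiting coupling shows that $\operatorname{OPT}(r)=0$.

**The hard family.** Dilate space by $\sqrt2$. We now need Hessians between $\frac12I$ and $\frac32I$. The tilt becomes $e^{\varrho x_1}$ with $\varrho=r/\sqrt2$, and the budget is $O(d^{1/4})$.

Fix an even $k\ge8$ and put $b=c_2/(k\sqrt{\log k})$, for a small universal $c_2$. Choose a smooth $\chi$ with values in $[0,1]$, supported on $[1/4,4]$ and equal to $1$ on $[1/2,2]$. For a standard Gaussian tensor $g\in(\mathbb R^d)^{\otimes k}$, define
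$$\Phi(x)=b\sqrt d\,\chi\Big(\frac{|x|}{\sqrt d}\Big)\Big(\frac x{|x|}\Big)^{\otimes k},\qquad W_g=\langle g,\Phi\rangle .$$
Let $\beta_0=N(0,I)$ and $\beta_1=N(\varrho e_1,I)$. Put $p_g\propto\beta_0e^{-W_g}$ and $q_g\propto\beta_1e^{-W_g}$. All limits below are as $d\to\infty$ with $k$ and $r$ fixed.

**Lemma 7.** *With probability at least $1-e^{-d}$, we have $\|\nabla^2W_g\|_{\rm op}\le1/2$ everywhere.*

*Proof.* Let $G$ be the symmetrization of $g$. For orthonormal $u,v$ and $i\le2$, the variable
$$\binom ki^{1/2}G(v^{\otimes i}\otimes u^{\otimes(k-i)})$$
is standard Gaussian. Let $M$ be the supremum of the absolute values of these variables.

By Banach's theorem, the multilinear norm of $G$ equals $\sup_{|u|=1}|G(u^{\otimes k})|$, which is at most $M$. So a net of orthonormal pairs with mesh $1/(2k^2)$ attains at least $M/2$. Such a net has at most $(Ck^2)^{2d}$ elements. A union bound gives $M\le C\sqrt{d\log k}$ with the required probability.

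Along unit-speed great circles, $G(u^{\otimes k})$ and its first two derivatives are at most $3kM$ in absolute value. Hence
$$\|\nabla^2W_g\|_{\rm op}\le CbkM/\sqrt d\le Cc_2\le\tfrac12 .\qquad∎$$

**Lemma 8 (Planting).** *Draw $g$, and then draw $m\le3d^{k/8}$ independent points $X^{(i)}$, each from a prescribed one of $p_g$ and $q_g$. Their joint law with $g$ is within $o(1)$ in total variation of the following law. The points are independent, drawn from the corresponding $\beta_0$ or $\beta_1$, and*
$$g=g_0-\sum_i\Phi(X^{(i)}),$$
*where $g_0$ is an independent standard Gaussian tensor.*

*Proof.* Put $A=b^2d$. Then $|\Phi|^2\le A$, with equality outside a set of probability $e^{-cd}$ under either Gaussian.

For independent Gaussian points $X,X'$, put $O=\langle\Phi(X),\Phi(X')\rangle$. It satisfies $0\le O\le A\cos^k(X,X')$. Under $\beta_0\otimes\beta_0$, we have $\mathbb E\cos^{2i}\le(2i-1)!!/d^i$. Since $b$ is small, Cauchy–Schwarz gives
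$$\mathbb E[Oe^O]\lesssim d^{1-k/2},$$
where $\lesssim$ hides constants depending on $k$ and $r$. The same bound holds when either point has law $\beta_1$, because $d\beta_1/d\beta_0$ has bounded $L^2$ norm.

Let $Z_\beta=\mathbb E_\beta e^{-W_g-A/2}$. Gaussian integration in $g$ gives $\mathbb EZ_\beta\ge1-e^{-cd}$ and $\mathbb EZ_\beta^2\le\mathbb Ee^O$. Hence $\mathbb E(Z_\beta-1)^2\lesssim d^{1-k/2}$.

Write $Z_i$ for the normalizer belonging to the $i$-th point. The density of the second law with respect to the first is
$$\Big(\prod_iZ_i\Big)\exp\Big(\frac{mA}2-\frac12\Big|\sum_i\Phi(X^{(i)})\Big|^2\Big)\ \ge\ \Big(\prod_iZ_i\Big)\exp\Big(-\sum_{i<l}O_{il}\Big).$$
Under the first law, the expectation of $O_{il}$ on the event $\{Z_{\beta_0},Z_{\beta_1}\ge1/2\}$ is at most $4\,\mathbb E[Oe^O]$. The total variation distance is therefore
$$\lesssim md^{1/2-k/4}+m^2d^{1-k/2}=o(1).\qquad∎$$

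*Proof of Theorem 2.* Let $n\le d^{k/8}$, and let $\eta$ be the learner's expected gap, averaged over $g$. By Lemma 7, a lower bound on $\eta$ holds up to $o(1)$ for some admissible density.

Put $\lambda=b\sqrt k=c_2/\sqrt{k\log k}$ and $S_g=\partial_1W_g/\lambda$. We compare the law of $(x_1,S_g(x))$ on clean target samples with its law on perturbed inputs. After averaging over $g$ and the training data, these two laws are within $\eta$ in total variation.

In the interior of the region where $\chi=1$, direct differentiation gives
$$|\partial_1\Phi(y)|^2=\lambda^2\frac d{|y|^2}\Big(1-\frac{y_1^2}{|y|^2}\Big),$$
$$\langle\Phi(x),\partial_1\Phi(y)\rangle=\frac{\lambda^2d}{|y|}\cos^{k-1}(x,y)\Big(\frac{x_1}{|x|}-\cos(x,y)\frac{y_1}{|y|}\Big).\tag{10}$$

*Clean target samples.* Apply Lemma 8 with one point. Expression (10) vanishes at $x=y$. So the first coordinate is within $o(1)$ of $N(\varrho,1)$ in total variation, and $S_g$ tends to an independent standard Gaussian.

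*Perturbed inputs.* Apply Lemma 8 to the training data together with a fresh input $X$. In the planted law, $X'=T(X)$ is independent of $g_0$.

With probability tending to one, every training point has cosine $O(d^{-1/4})$ with $X'$. By (10), their total contribution to $S_g(X')$ is $O(nd^{1/2-(k-1)/4})=o(1)$. Also $\cos(X,X')\to1$, and both norms divided by $\sqrt d$ tend to $1$. Thus, on any event where $X_1'$ is bounded in probability,
$$S_g(X')=Z+\lambda(X_1'-X_1)+o_{\Pr}(1),\tag{11}$$
where $Z$ is a standard Gaussian independent of $(X,X')$. In other words, the statistic $S_g$ retains a trace of where the input came from.

Let $\Psi$ denote the standard Gaussian distribution function.

*Part 1.* The law of $X_1'$ is within $\eta+o(1)$ of $N(\varrho,1)$. Couple it, independently of $g_0$, to a variable $Y$ of exactly that law. The variable $Y-X_1-\varrho$ has mean zero and second moment at most $4$. Test the event $\{S_g\le0\}$ and use (11) with Taylor's formula:
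$$\tfrac12-2\eta-o(1)\le\mathbb E\,\Psi\big(-\lambda(Y-X_1)\big)\le\Psi(-\lambda\varrho)+\lambda^2/2 .$$
If $\lambda\varrho\le1$, then $\Psi(-\lambda\varrho)\le\frac12-\lambda\varrho/3$. Since $\lambda\le\varrho/6$, this gives $\eta\ge\lambda\varrho/8-o(1)$.

Choose the largest even $k$ with $\lambda\varrho\ge16\varepsilon$. For $\varepsilon\le c$, we have $k\ge8$, $\lambda\varrho\le1$ and $k\ge cr^2/(\varepsilon^2\log(r/\varepsilon))$. Then $\eta\ge2\varepsilon-o(1)$, which proves part 1.

*Part 2.* Choose the largest even $k$ with $\lambda\varrho\ge16$. For $r\ge C$, we have $k\ge\max\{8,cr^2/\log r\}$. Consider the victim with target region
$$\{x:\ \varrho/2\le x_1\le2\varrho,\ \ S_g(x)\le\lambda\varrho/4\}.$$
Its clean consistency is at least $0.999-o(1)$. By (11), the attack succeeds with probability at most
$$\Pr(Z-\lambda X_1\le-\lambda\varrho/4)+o(1)\le0.001+o(1).$$
This proves part 2.

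*Density estimation.* Choose an even $k\ge\max\{8,8m\}$. Let $\hat p$ be the density of the absolutely continuous part of the estimate. For a fresh $X\sim p_g$, one minus the expected total variation error equals
$$\mathbb E\min\{1,\hat p(X)/p_g(X)\}.$$
In the planted law, $X\sim\beta_0$ is independent of the training data, so $\hat p(X)/\beta_0(X)$ is bounded in probability. On the other hand, with probability tending to one,
$$\frac{p_g(X)}{\beta_0(X)}\ge Z_{\beta_0}^{-1}\exp\big(A/2-\langle g_0,\Phi(X)\rangle\big).$$
The right side tends to infinity in probability. Indeed, $Z_{\beta_0}\to1$, the inner product has variance at most $A$, and $A=b^2d\to\infty$. Hence the expected error tends to $1$. ∎
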